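# Initialization-Free Optimal Output Consensus with Graph-Independent Linear Gains: A Phase Threshold at π/4 and the Memory Needed Below It

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper asks when an initialization-free optimal signal generator can be tuned once for a whole class of digraphs. All agents run the same linear time-invariant rule, communicate through the Laplacian and evaluate one gradient per step. They must reach the optimum with bounded states from every initial condition. The costs are smooth and strongly convex with condition number at most $\kappa>1$. The class consists of all strongly connected weight-balanced digraphs with in-degrees at most one whose Laplacian has its numerical range in a sector of half-angle $\theta$; edge weights may be arbitrarily small. We prove that such a generator exists if and only if $\theta<\pi/4$. For $0<\theta\le\theta_0<\pi/4$, the least number of states per agent has exact order $1+\ln\kappa/\ln(1/\theta)$, with constants depending only on $\theta_0$. Networks made of directed cycles of length at most two, three and four thus need two states, need $\Theta(\ln\kappa)$ states, and admit no generator, respectively. Under standard regulation assumptions, the same threshold governs optimal output consensus of discrete-time linear agents by controllers of this type.

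## 1 Introduction

In optimal output consensus, a group of dynamical agents must agree on the minimizer of a sum of private costs. Tang, Zhu and Lv [1] solved this problem for discrete-time linear agents on weight-balanced digraphs by placing an optimal signal generator inside a tracking controller. Their generator, a descendant of the primal-dual rules in [2, 3], converges with bounded states from any initial condition. They recommend it on this ground for large networks whose membership changes. Its gains, however, are computed from the algebraic connectivity. A change of network therefore needs no new initialization but may need a new tuning. It is natural to ask whether both can be avoided.

On undirected graphs, gains that do not use the connectivity are known, with and without initialization [3, 4]. On digraphs, the available results concern particular protocols or give sufficient conditions. Gharesifard and Cortés [5] found that the saddle-point flow with zero costs is stable exactly when the Laplacian eigenvalues have argument at most $\pi/6$, and restored convergence by a graph-dependent gain. The rule in [6] needs an initialization. Tegling, Bamieh and Sandberg [7] showed that second-order consensus with fixed gains fails on long directed rings. Wang, Chen and Qiu [8] obtained scalable synchronization conditions from the phase of the Laplacian, which is also the measure of asymmetry used here.

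General classes of linear rules have been studied as well. With one Laplacian exchange there is a conflict between arbitrary initialization and internal stability, and a second exchange resolves it [9–11]. At least two states per agent are necessary [12], and algorithms can be assembled from an optimization method and a consensus estimator [13, 14]. To our knowledge, these works do not determine the asymmetry that one initialization-free rule can tolerate, and they give no memory bound that grows with the condition number $\kappa$.

We answer both questions for identical, Laplacian-coupled, linear time-invariant rules with one gradient evaluation per step and bounded states. The graphs are weight-balanced with bounded in-degrees, and their weights have no positive lower bound. There are two contributions.

First, the tolerable Laplacian phases are exactly those below $\pi/4$, for every $\kappa>1$. The positive part holds for non-normal Laplacians and non-quadratic costs. It uses a bank of integrators with geometrically spaced gains. The negative part includes the critical angle, which is the phase of the four-node ring simulated in [1].

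Second, for phase bounds $\theta$ bounded away from $\pi/4$, we find the least number of states up to constant factors, jointly in $\theta$ and $\kappa$. Any fixed positive asymmetry makes this number unbounded in $\kappa$.

Section 2 collects the tools and Section 3 states the problem. Section 4 contains the design, the lower bounds and the main theorems. Section 5 works out an example and Section 6 concludes.

## 2 Preliminaries

### 2.1 Graph theory

We write $|\cdot|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-one vector and $\mathrm i$ for the imaginary unit. Let
$$\Sigma_\theta=\{re^{\mathrm i\psi}:r\ge0,\ |\psi|\le\theta\},\qquad W(M)=\{x^*Mx:|x|=1\}.$$

A digraph on $N\ge2$ nodes has weights $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ receives from node $j\neq i$. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. We call the digraph *admissible* if it is strongly connected and $\sum_ja_{ij}=\sum_ja_{ji}\le1$ for all $i$. Then $|L|\le2$, the space $\mathbf 1^\perp$ is invariant, and the restriction $L_\perp$ to it has a positive definite symmetric part.

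For $0\le\theta\le\pi/2$, let $\mathbb G_\theta$ be the class of admissible digraphs, of all sizes, with $W(L)\subset\Sigma_\theta$. Thus $\mathbb G_0$ consists of the undirected ones and $\mathbb G_{\pi/2}$ of all of them.

Let $\mathbb D_k$ be the class of admissible digraphs that are nonnegative combinations of directed cycles of length at most $k$. A cycle of length $j$ has a normal Laplacian with spectrum in $\Sigma_{\pi/2-\pi/j}$. Hence
$$\mathbb D_2=\mathbb G_0,\qquad \mathbb D_3\subset\mathbb G_{\pi/6},\qquad \mathbb D_4\subset\mathbb G_{\pi/4}.$$

### 2.2 Matrix analysis

If $g$ is holomorphic near $W(M)$, the Crouzeix–Palencia theorem [15] gives
$$|g(M)|\le(1+\sqrt2)\max_{W(M)}|g|.\tag{1}$$
If $W(M)\subset\Sigma_{\pi/2}$, Kato's inequality for fractional powers [16, Theorem 1.1], with exponent $1/4$, gives
$$\operatorname{Re}x^*M^{1/2}x\ge\tfrac1{\sqrt2}\,|M^{1/4}x|\,|(M^{1/4})^*x|.\tag{2}$$
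For $\operatorname{Re}\zeta>0$, the Cole–Cole representation [17] reads
$$\frac1{1+\zeta^{1/2}}=\int_{\mathbb R}\frac{\rho(u)\,du}{1+e^u\zeta^2},\qquad \rho(u)=\frac{\sin(\pi/4)}{2\pi(\cosh(u/4)+\cos(\pi/4))}.\tag{3}$$
Here $\rho$ is a probability density, and $\rho(u)\le e^{-|u|/4}/(\pi\sqrt2)\le e^{-|u|/4}/4$.

We also use two facts about a matrix that depends analytically on a scalar [18, Chapter II]. An isolated group of eigenvalues can be split off locally by an analytic similarity. The eigenvalues are given by convergent Puiseux series, and every determination of such a series is an eigenvalue.

## 3 Problem Formulation

Consider the agents
$$x_i(t+1)=Ax_i(t)+Bu_i(t)+Ev_i(t),\quad v_i(t+1)=Sv_i(t),\quad y_i(t)=Cx_i(t),\tag{4}$$
with state $x_i\in\mathbb R^{n_x}$, disturbance state $v_i\in\mathbb R^{n_v}$ and scalar output $y_i$. Agent $i$ owns a cost $f_i:\mathbb R\to\mathbb R$.

**Assumption 1.** Each $f_i$ is $\underline l$-strongly convex and has an $\bar l$-Lipschitz gradient. The constants are known, and $\kappa=\bar l/\underline l>1$.

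Let $y^*$ minimize $\sum_if_i$, and put $\nabla\tilde f(Z)=\operatorname{col}(\nabla f_1(z_1),\dots,\nabla f_N(z_N))$.

**Assumption 2.** The powers of $S$ are bounded, $(A,B)$ is stabilizable, and $\left([C\ \ 0],\left[\begin{smallmatrix}A&E\\0&S\end{smallmatrix}\right]\right)$ is detectable. The regulator equations
$$X_1=AX_1+BU_1,\quad CX_1=1,\quad X_2S=AX_2+BU_2+E,\quad CX_2=0$$
have a solution.

A *generator of order $n$* is a system
$$\xi(t+1)=P(L)\xi(t)+Q(L)\nabla\tilde f(Z(t)),\quad Z(t)=R(L)\xi(t),\quad Y(t)=R_o(L)\xi(t).\tag{5}$$
Here $P,Q,R,R_o$ are fixed real polynomial matrices of sizes $n\times n$, $n\times1$, $1\times n$ and $1\times n$. For $P(\mu)=\sum_jP_j\mu^j$ we set $P(L)=\sum_jP_j\otimes L^j$. Each agent thus stores $n$ numbers and may use any fixed number of communication rounds per step. This extends the models of [9, 12].

The generator is *valid* on a class $\mathbb G$ if $\xi(t)$ is bounded and $Y(t)\to y^*\mathbf 1$ for every digraph in $\mathbb G$, all costs satisfying Assumption 1, and every $\xi(0)$. Let $n(\mathbb G,\kappa)$ be the least order of a valid generator, or $\infty$ if there is none. Rescaling $Q$ shows that it depends on $\underline l$ and $\bar l$ only through $\kappa$.

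A *uniform controller* for (4) is defined in the same way. Its gradient query $Z$ is linear in the plant and controller states. Its next state and the input are linear in these states and in $\nabla\tilde f(Z)$. All coefficients are fixed polynomials in $L$.

Our problem is the following. *Given $\theta$ and the bounds in Assumption 1, determine $n(\mathbb G_\theta,\kappa)$. Decide whether one uniform controller keeps all states bounded and achieves $y_i(t)\to y^*$, for every digraph in $\mathbb G_\theta$, all such costs and all initial states.*

**Remark 1.** The generator of [1] is the order-two system
$$\begin{aligned}Z(t+1)&=Z(t)-\gamma[\alpha\nabla\tilde f(Z(t))+\beta LZ(t)+L\Lambda(t)],\\ \Lambda(t+1)&=\Lambda(t)+\gamma\alpha\beta LZ(t),\end{aligned}\tag{6}$$
with $Y=Z$. Model (5) does not cover adaptive or time-varying gains, agent identifiers, states attached to links, or several gradient evaluations per step.

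## 4 Main Results

We first construct generators for $\theta<\pi/4$, then derive restrictions on all generators, and finally return to the agents (4).

### 4.1 Optimal signal generation

We use a bank of multipliers $\Lambda_k\in\mathbb R^N$. With $\gamma=2/(\underline l+\bar l)$ and $Y=Z$, let
$$\begin{aligned}\Psi_k(t)&=Z(t)-\gamma\nabla\tilde f(Z(t))-L\Lambda_k(t),\\ Z(t+1)&=\textstyle\sum_k\beta_k\Psi_k(t),\\ \Lambda_k(t+1)&=\Lambda_k(t)+\alpha_kL\Psi_k(t),\qquad \alpha_k=\frac{\sin\varepsilon}{4\kappa}\,e^{(k-m)\Delta}.\end{aligned}\tag{7}$$
Each multiplier is an integrator between two Laplacians, as in robust average consensus [10]. The loop is a gradient step followed by an averaging filter, as in [13, 14]. What matters is the spacing and weighting of the gains. We give two choices, both with $\sum_k\beta_k=1$.

**Design I** ($0<\theta<\pi/4$). Put
$$\varepsilon=\frac\pi4-\theta,\quad \eta=\sin\frac\varepsilon2,\quad \Delta=\ln\Big(1+\frac{\eta^2}2\Big),\quad m=\Big\lceil\frac4\Delta\ln\frac{12\kappa}\eta\Big\rceil.$$
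For $-m\le k\le m$, let $\beta_k$ be the integral of $\rho$ over $[k\Delta,(k+1)\Delta)$, with the first and last intervals extended to $-\infty$ and $+\infty$. The order is $2m+2=O(\varepsilon^{-2}\ln(\kappa/\varepsilon))$.

**Design II** ($0<\theta\le1/600$). Put
$$\varepsilon=\theta,\quad b=200\theta,\quad \Delta=4\ln\frac1b,\quad m=\Big\lfloor\frac{\ln\kappa}{\ln(1/b)}\Big\rfloor.$$
For $0\le k\le m$, let $\beta_k=b^k/\sum_{j=0}^mb^j$. The order is $m+2$.

The next lemma shows that the filter has almost no resonance peak on any digraph of the class. It is proved in Appendix A.

**Lemma 1.** For either design and every digraph in $\mathbb G_\theta$, the matrices $I-\alpha_kL_\perp^2$ are Schur stable. Moreover,
$$F(q)=\sum_k\beta_k(q-1)\big((q-1)I+\alpha_kL_\perp^2\big)^{-1}$$
satisfies $|F(q)|\le1+1/\kappa$ for $|q|=1$.

**Lemma 2.** For either design, (7) is valid on $\mathbb G_\theta$, and all its states converge exponentially.

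**Proof.** Put $Z^*=y^*\mathbf 1$. Since $\mathbf 1^{\mathrm T}\nabla\tilde f(Z^*)=0$, there is a $\Lambda^*$ with $L\Lambda^*=-\gamma\nabla\tilde f(Z^*)$. Let $\bar Z=Z-Z^*$, let $\bar\Lambda_k$ be the projection of $\Lambda_k-\Lambda^*$ onto $\mathbf 1^\perp$, and let
$$r=\bar Z-\gamma(\nabla\tilde f(Z)-\nabla\tilde f(Z^*)).$$
Assumption 1 gives $|r|\le\frac{\kappa-1}{\kappa+1}|\bar Z|$, and (7) becomes
$$\begin{aligned}\bar Z(t+1)&=r(t)-\textstyle\sum_k\beta_kL\bar\Lambda_k(t),\\ \bar\Lambda_k(t+1)&=(I-\alpha_kL_\perp^2)\bar\Lambda_k(t)+\alpha_kLr(t).\end{aligned}$$
This linear system is stable. Its transfer matrix from $r$ to $\bar Z$ is $q^{-1}$ along $\mathbf 1$ and $q^{-1}F(q)$ on $\mathbf 1^\perp$. By Lemma 1, the loop gain on the unit circle is at most
$$\frac{\kappa+1}\kappa\cdot\frac{\kappa-1}{\kappa+1}<1.$$

By continuity, the loop gain is at most some $c_1<1$ on a circle $|q|=\varrho<1$ that encloses all eigenvalues. Let $\|\cdot\|_t$ be the $\ell_2$ norm on $\{0,\dots,t\}$ after multiplying the signal at time $j$ by $\varrho^{-j}$. Parseval's identity and causality give $\|\bar Z\|_t\le c_0+c_1\|\bar Z\|_t$, with $c_0$ independent of $t$. So $\bar Z$ decays exponentially, and then so do $r$ and $\bar\Lambda_k$. Finally, $\mathbf 1^{\mathrm T}\Lambda_k$ is constant. ∎

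### 4.2 Limits of optimal signal generation

The main lower bounds use one family of digraphs. For $0<\vartheta\le\pi/4$, take the ring $1\to2\to3\to4\to1$ with unit weights. Add the two-way chords $\{1,3\}$ and $\{2,4\}$ with weight $(\cot\vartheta-1)/2$. The Laplacian is circulant, with eigenvalues $0$, $2$ and $\cot\vartheta\pm\mathrm i$.

Replace the four nodes by groups of sizes $N_1,N_2,N_1,N_2$. Average the copies of the digraph over all choices of one node from each group. Then multiply all weights by any positive factor that keeps the in-degrees at most one. Let $\mathbb T_\theta$ consist of the resulting *test digraphs* with $\vartheta\le\theta$.

By construction, $\mathbb T_\theta\subset\mathbb G_\theta\cap\mathbb D_4$. The ring together with one two-way chord of unit weight is a sum of two directed triangles. Hence $\mathbb T_\theta\subset\mathbb D_3$ when $\cot\theta\ge2$.

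The vectors with constant values $x_1,x_2,-x_1,-x_2$ on the four groups form an invariant plane. On it, $L$ acts as $\nu K$, where
$$K=\begin{bmatrix}d_1&0\\0&d_2\end{bmatrix}\begin{bmatrix}\cot\vartheta&1\\-1&\cot\vartheta\end{bmatrix},\qquad \frac{d_1}{d_2}=\frac{N_2}{N_1}.\tag{8}$$
Any $d_1,d_2>0$ with rational ratio can occur, together with every small $\nu>0$. Taking $d_1=d_2$ shows that every small $\mu\neq0$ with $0<|\arg\mu|\le\theta$ is an eigenvalue of a digraph in $\mathbb T_\theta$.

For a generator (5) and $h\in(\underline l,\bar l)$, define
$$P_h=P+hQR,\qquad T(s,\mu)=-hR(\mu)\big((1+s)I-P_h(\mu)\big)^{-1}Q(\mu).$$
We start with steady-state conditions of the kind used in [9, 12].

**Lemma 3.** Let (5) be valid on an admissible digraph, and let $\mu$ be an eigenvalue of its Laplacian. Then $P_h(\mu)$ has bounded powers, and $\lim_{s\downarrow0}T(s,\mu)$ equals $1$ if $\mu=0$ and $0$ otherwise. The spectral projection $\Pi$ of $P_h(0)$ at $1$ satisfies $R(0)\Pi=0$ and $\Pi Q(0)=0$.

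**Proof.** Take $f_i(y)=h(y-c_i)^2/2$, so that $y^*$ is the mean of the $c_i$. Consider an equilibrium with query values $z_i$. Adding a small multiple of $(y-z_i)^2$ to $f_i$ preserves Assumption 1, the equilibrium and its output. So it cannot move the minimizer, and $z_i=y^*$. By linearity this also holds for complex data and states.

Let $Lx=\mu x$ with $x\ne0$, and take $c=c_0x$ and $\xi=\zeta\otimes x$. Then
$$\zeta(t+1)=P_h(\mu)\zeta(t)-hQ(\mu)c_0$$
has only bounded solutions. Its equilibria satisfy $R(\mu)\zeta=c_0$ if $\mu=0$. They satisfy $R(\mu)\zeta=0$ if $\mu\ne0$, because then $\mathbf 1^{\mathrm T}x=0$.

For $c_0=1$ and $\zeta(0)=0$, the Abel mean
$$\frac s{1+s}\sum_{t\ge0}(1+s)^{-t}\zeta(t)=-h\big((1+s)I-P_h(\mu)\big)^{-1}Q(\mu)$$
is bounded and rational in $s>0$. It therefore converges as $s\downarrow0$, and its limit is an equilibrium. This gives the limits of $T$.

Now let $\mu=0$. Bounded powers give $P_h(0)\Pi=\Pi$. So the range of $\Pi$ consists of equilibria for $c_0=0$, and $R(0)\Pi=0$. The solution above satisfies $\Pi\zeta(t)=-th\Pi Q(0)$, so $\Pi Q(0)=0$. ∎

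When the coupling is weak, a valid generator reduces to a few rational functions of one variable. The proof is in Appendix B.

**Lemma 4.** Let a generator of order $n$ be valid on $\mathbb T_\theta$, where $0<\theta\le\pi/4$, and put $\bar p=\lfloor\pi/(2\theta)\rfloor$. For all but finitely many $h\in(\underline l,\bar l)$, the limits
$$\tau_p(w)=\lim_{\mu\to0}T(\mu^pw,\mu)=\frac h{h+\phi_p(w)},\qquad p=2,\dots,\bar p,$$
are real rational functions. Each $\phi_p$ is real rational or identically $\infty$, and is independent of $h$. Moreover:

(a) The poles of $\tau_p$ lie in $-\Sigma_{\pi/2-p\theta}$, and the convergence is locally uniform outside this sector.

(b) Each $\tau_p$ is finite at $0$ and $\infty$. We have $\tau_2(\infty)=1$, $\tau_p(0)=\tau_{p+1}(\infty)$ for $p<\bar p$, and $\tau_{\bar p}(0)=0$.

(c) $\sum_p\deg\tau_p\le n$.

Next we give the groups different curvatures. Let $K$ be as in (8), with $\vartheta=\theta$ and distinct eigenvalues $\mu_1,\mu_2$. For $h_1,h_2\in[\underline l,\bar l]$, put
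$$H=\operatorname{diag}(h_1,h_2),\qquad D=H/h-I,\qquad \delta_p(\sigma)=\det\big(I+D\,\tau_p(\sigma K^{-p})\big).$$

**Lemma 5.** In the setting of Lemma 4, $\delta_p(\sigma)\ge0$ for $\sigma>0$. If $d_1/d_2$ is rational, then $\delta_2$ has no zero with $\operatorname{Re}\sigma>0$.

**Proof.** First let $d_1/d_2$ be rational. Give the cost $h_1y^2/2$ to groups one and three, and $h_2y^2/2$ to the others. The plane in (8) is invariant under the Hessian as well as under $L$. The closed-loop matrix over this plane is $P_h(\nu K)+hQ(\nu K)DR(\nu K)$.

This matrix and $P_h(\nu K)$ have no eigenvalue outside the closed unit disc. The ratio of their characteristic polynomials at $1+s$ is
$$\det\big(I+D\,T(s,\nu K)\big).$$
It is holomorphic and nonzero for $\operatorname{Re}s>0$. For real $s>0$ it is positive, since it is real and tends to $1$ at infinity.

Put $s=\nu^p\sigma$ and let $\nu\downarrow0$. Since $\mu_1,\mu_2\in\Sigma_\theta\setminus\{0\}$, Lemma 4(a) gives locally uniform convergence to $\delta_p$ on $\operatorname{Re}\sigma>0$. This proves the inequality, which extends to irrational ratios by continuity. Since $\delta_2(\infty)=h_1h_2/h^2\ne0$, Hurwitz's theorem gives the second claim. ∎

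We need an explicit form of $\delta_p$. Suppose that $\varphi_j=\phi_p(\sigma\mu_j^{-p})$ is finite for $j=1,2$, and put
$$\omega=\frac{K_{11}-\mu_1}{\mu_1-\mu_2}.$$
The matrix $\Phi=\phi_p(\sigma K^{-p})$ has determinant $\varphi_1\varphi_2$. Its diagonal entries are $\varphi_1+\omega(\varphi_1-\varphi_2)$ and $\varphi_2-\omega(\varphi_1-\varphi_2)$. Since $I+D\tau_p(\sigma K^{-p})=(H+\Phi)(hI+\Phi)^{-1}$, we get
$$\delta_p(\sigma)=\frac{(h_1+\varphi_1)(h_2+\varphi_2)-\omega(h_1-h_2)(\varphi_1-\varphi_2)}{(h+\varphi_1)(h+\varphi_2)}.\tag{9}$$
By Lemma 4(a), the denominator is nonzero for $\operatorname{Re}\sigma>0$.

**Lemma 6.** No generator is valid on $\mathbb T_{\pi/4}$.

**Proof.** Suppose that one is. Then $\bar p=2$, and $\phi=\phi_2$ is nonconstant by Lemma 4(b). So $\tau_2$ has a pole $w_0$, which is real and negative by Lemma 4(a) and (b). Thus $\phi(w_0)=-h$. After excluding finitely many more values of $h$, we may assume that $\phi'(w_0)\ne0$ and that $\phi(-w_0)$ is finite. The number $g=h+\phi(-w_0)$ is real and nonzero, since $-w_0>0$ is not a pole of $\tau_2$.

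We perturb the group sizes and the curvatures together. For small rational $a>0$, take
$$d_{1,2}=1\pm a,\qquad h_{1,2}=h\pm ca,\qquad c=2w_0\phi'(w_0).$$
With $r=\sqrt{1-2a^2}$, we have $\mu_{1,2}=1\pm\mathrm ir$ and $\omega=-\frac12-\frac{\mathrm ia}{2r}$. Put $w=\sigma/\mu_1^2$, so that $\varphi_1=\phi(w)$ and $\varphi_2=\phi(w\mu_1^2/\mu_2^2)$. The numerator of (9) equals
$$(h+\varphi_1)(h+\varphi_2)-c^2a^2+\frac{\mathrm ica^2}r(\varphi_1-\varphi_2).$$

This expression is analytic in $(w,a^2)$ near $(w_0,0)$. At that point $\mu_1^2/\mu_2^2=-1$ and $\varphi_1-\varphi_2=-g$. The expression vanishes there, and its $w$-derivative is $g\phi'(w_0)\ne0$. The implicit function theorem gives a zero
$$w=w_0+\frac{c^2/g+\mathrm ic}{\phi'(w_0)}\,a^2+O(a^4).$$
Since $\mu_1^2=2a^2+2\mathrm ir$, the corresponding $\sigma$ satisfies
$$\operatorname{Re}\sigma=2a^2\Big(w_0-\frac c{\phi'(w_0)}\Big)+O(a^4)=-2w_0a^2+O(a^4).$$
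This is positive for small $a$, contrary to Lemma 5. ∎

Below the threshold, (9) forces $\phi_p$ to cross $[\underline l,\bar l]$ no faster than a square root does. A rational function can do this over a long range only if its degree is large.

**Lemma 7.** If a generator of order $n$ is valid on $\mathbb T_\theta$, where $0<\theta<\pi/4$, then
$$n\ge\frac{\ln\kappa}{38+24\ln(1/\sin\theta)}.$$

**Proof.** *Step 1: a slope bound.* Put $c=\ln(10/\sin^2\theta)$. We claim that
$$|\ln\phi_p(w_1)-\ln\phi_p(w_2)|\le\tfrac12\ln(w_2/w_1)+c\tag{10}$$
whenever $0<w_1<w_2$ and both $\varphi_j=\phi_p(w_j)$ lie in $[\underline l,\bar l]$.

Let $r=(w_2/w_1)^{1/p}$. We have $(\operatorname{tr}K)^2/\det K=\cos^2\theta\,(d_1+d_2)^2/(d_1d_2)$. So we can choose $d_1>d_2$ such that $K$ has positive eigenvalues with $\mu_1/\mu_2=r$. Then
$$(K_{11}-\mu_1)(K_{11}-\mu_2)=d_1d_2=\mu_1\mu_2\sin^2\theta.$$
As $K_{11}>(\mu_1+\mu_2)/2$, it follows that $\omega>0$ and
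$$\omega(1+\omega)=\frac{r\sin^2\theta}{(r-1)^2}\ge\frac{\sin^2\theta}r.$$
Hence $\omega\ge\sin^2\theta/(2r)$.

Take $\sigma=w_1\mu_1^p=w_2\mu_2^p$ and $h_j=\varphi_j$. Lemma 5 and (9) give $4\varphi_1\varphi_2\ge\omega(\varphi_1-\varphi_2)^2$. Therefore
$$\frac{\varphi_1}{\varphi_2}+\frac{\varphi_2}{\varphi_1}\le2+\frac4\omega\le\frac{10r}{\sin^2\theta}.$$
Since $p\ge2$, this proves (10).

*Step 2: integer slopes.* Let $k=\deg\tau_p\ge1$, which is also the degree of $\phi_p$. Consider a compact interval of $u$ on which $\phi_p(e^u)\in[\underline l,\bar l]$. We claim that the values of $\ell(u)=\ln\phi_p(e^u)$ at its endpoints differ by at most $k(12c+10)$.

For complex $\zeta\ne0$,
$$\int_{\mathbb R}\Big|\ln|e^u-\zeta|-\max\{u,\ln|\zeta|\}\Big|\,du\le-2\int_0^\infty\ln(1-e^{-u})\,du=\frac{\pi^2}3.$$
Apply this to the at most $2k$ finite nonzero zeros and poles of $\phi_p$. We obtain $\ell=\ell_0+\ell_1$, where $\int|\ell_1|\le2k\pi^2/3$. The function $\ell_0$ is piecewise affine, with integer slopes and at most $2k+1$ pieces.

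Let $J$ be one piece and put $I_J=\int_J|\ell_1|$. If $J$ has length at most $2$, then $\ell$ changes across it by at most $1+c$. Otherwise, choose $u$ and $v$ in its first and last unit subintervals with $|\ell_1(u)|+|\ell_1(v)|\le I_J$.

- If the slope is zero, then $|\ell(v)-\ell(u)|\le I_J$.
- If the slope is nonzero, then $v-u\le|\ell(v)-\ell(u)|+I_J$. With (10), this gives $|\ell(v)-\ell(u)|\le I_J+2c$.

Applying (10) at the two ends, the change across $J$ is at most $I_J+4c+1$ in all cases. The sum over the pieces is at most $2k\pi^2/3+3k(4c+1)\le k(12c+10)$.

*Step 3: crossing the range.* Let $w$ run from $+\infty$ to $0$ in $\tau_2$, then in $\tau_3$, and so on. By Lemma 4, the values trace a continuous real path from $1$ to $0$. Some subpath goes from $h/(h+\underline l)$ to $h/(h+\bar l)$ and stays between these values. Along it, $\ln\phi_p$ changes by $\ln\kappa$ in total.

By Step 2 and continuity at $0$ and $\infty$, the part belonging to $\tau_p$ contributes at most $(12c+10)\deg\tau_p$. A constant $\tau_p$ contributes nothing. Lemma 4(c) gives $\ln\kappa\le n(12c+10)$, and $12\ln10+10<38$. ∎

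### 4.3 Solvability of the optimal consensus problem

We can now determine the least order.

**Theorem 1.** Let $\kappa>1$. For generators of the form (5), the following hold.

1. $n(\mathbb G_\theta,\kappa)$ is finite if and only if $\theta<\pi/4$.
2. There is an absolute constant $c>0$, and for each $\theta_0<\pi/4$ a constant $C_{\theta_0}$, such that for all $0<\theta\le\theta_0$ and $\kappa>1$,
$$c\Big(1+\frac{\ln\kappa}{\ln(1/\theta)}\Big)\le n(\mathbb G_\theta,\kappa)\le C_{\theta_0}\Big(1+\frac{\ln\kappa}{\ln(1/\theta)}\Big).$$
3. $n(\mathbb D_2,\kappa)=2$, $n(\mathbb D_3,\kappa)=\Theta(\ln\kappa)$ as $\kappa\to\infty$, and $n(\mathbb D_k,\kappa)=\infty$ for $k\ge4$.

**Proof.** Part 1 follows from Lemmas 2 and 6, because the classes $\mathbb G_\theta$ increase with $\theta$.

The lower bound in part 2 follows from Lemma 7 and $n\ge1$. Indeed, $38+24\ln(1/\sin\theta)\le200\ln(1/\theta)$ on $(0,\pi/4]$. For the upper bound, use Design II when $\theta\le1/600$, where $\ln(1/b)\ge\frac16\ln(1/\theta)$. Otherwise use Design I, with $\varepsilon\ge\pi/4-\theta_0$ and $\ln(1/\theta)\le\ln600$.

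For part 3, Design II has order two when $\theta$ is small enough, and $\mathbb D_2\subset\mathbb G_\theta$. Order one is excluded as in [12]. Namely, Lemma 3 on two-node graphs would force $R(\mu)Q(\mu)=0$ for all $\mu\in(0,2]$. Then $T\equiv0$, which contradicts Lemma 3 at $\mu=0$. The other claims follow from Lemmas 2, 6 and 7 and the inclusions
$$\mathbb T_{\operatorname{arccot}2}\subset\mathbb D_3\subset\mathbb G_{\pi/6},\qquad \mathbb T_{\pi/4}\subset\mathbb D_4.$$
∎

**Theorem 2.** Under Assumptions 1 and 2, a uniform controller solves the optimal output consensus problem for (4) on all of $\mathbb G_\theta$ if and only if $\theta<\pi/4$. In that case, its least order per agent differs from $n(\mathbb G_\theta,\kappa)$ by at most $n_x+n_v$.

**Proof.** Set $v_i(0)=0$. The agents and a successful controller of order $n_c$ then form a valid generator of order $n_x+n_c$, with $Y=\operatorname{col}(y_1,\dots,y_N)$. Thus $n_c\ge n(\mathbb G_\theta,\kappa)-n_x$, and Theorem 1 gives $\theta<\pi/4$.

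Conversely, take a valid generator of least order, with outputs $Y_i$, and attach the tracking controller of [1]:
$$u_i=K_x\hat x_i+(U_1-K_xX_1)Y_i+(U_2-K_xX_2)\hat v_i.$$
Here $A+BK_x$ is Schur stable, and $(\hat x_i,\hat v_i)$ is the state of a Luenberger observer whose error tends to zero. By the regulator equations, $\bar x_i=x_i-X_1y^*-X_2v_i$ satisfies
$$\bar x_i(t+1)=(A+BK_x)\bar x_i(t)+B\Xi_i(t),$$
where $\Xi_i$ is linear in the observer error and in $Y_i-y^*$. Hence $\bar x_i\to0$ and $y_i-y^*=C\bar x_i\to0$. All states are bounded because $v_i$ and the generator states are. ∎

**Remark 2.** The lower bounds use only quadratic costs. They also hold if every in-degree must equal one. To see this, take groups of size at least two and add undirected edges inside them, which leaves (8) unchanged. The parameter $\nu$ then measures a bottleneck between clusters. The proofs do require arbitrarily small edge weights.

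**Remark 3.** The threshold and the growth of memory come from requiring arbitrary initialization and bounded states together. If either requirement is dropped, two states suffice on all admissible digraphs. Appendix C verifies this for comparison.

## 5 Example

We examine the generator (6) by exact calculation. Take six agents with edges
$$1\to\{2,2'\}\to3\to\{4,4'\}\to1,$$
each of weight $\nu\le1/2$. This digraph is a union of two directed four-cycles. Its Laplacian eigenvalues are $0$, $\nu$, $\nu$, $3\nu$ and $\nu(3\pm\mathrm i\sqrt7)/2$. All nonzero ones lie strictly inside $\Sigma_{\pi/4}$.

On the invariant plane, $K=\left[\begin{smallmatrix}2&2\\-1&1\end{smallmatrix}\right]$. With quadratic costs as in Lemma 5, the corresponding eigenvalues of (6) are $1+\gamma x$, where
$$\det\big(x^2I+x(\alpha H+\beta\nu K)+\alpha\beta\nu^2K^2\big)=0.\tag{11}$$
Use the values $\alpha=1$, $\beta=15$, $\underline l=1$ and $\bar l=3$ from the simulation in [1], and take $H=\operatorname{diag}(3,1)$. Then (11) reads
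$$x^4+(4+45\nu)x^3+(3+75\nu+915\nu^2)x^2+15\nu^2(180\nu-1)x+3600\nu^4=0.$$
For $\nu<1/180$ one coefficient is negative, so some root has positive real part. The generator is then unstable for every $\gamma>0$. This is consistent with [1], where the gains are tuned to the graph.

For the general matrix (8) with $\vartheta=\theta$, the coefficient of $x$ in (11) is
$$\alpha^2\beta\nu^2\big[h_1d_2(d_2\cot^2\theta-d_1)+h_2d_1(d_1\cot^2\theta-d_2)\big]+O(\nu^3).$$
Take $h_1/h_2=\kappa$ and $d_1/d_2$ close to $\sqrt\kappa$. It follows that no choice of $\alpha,\beta,\gamma>0$ makes (6) valid on $\mathbb G_\theta$ once
$$\sqrt\kappa+1/\sqrt\kappa>2\cot^2\theta.$$
By Lemma 2, a bank of multipliers removes this restriction for every $\theta<\pi/4$.

## 6 Conclusions

For the linear model (5) and $\kappa>1$, one initialization-free generator with bounded states can serve all of $\mathbb G_\theta$ exactly when $\theta<\pi/4$. Away from this threshold, its least order is $1+\ln\kappa/\ln(1/\theta)$ up to constant factors. The constants and convergence rates have not been optimized; Design I uses thousands of states at $\theta=\pi/6$. The behavior of the least order as $\theta\uparrow\pi/4$ is left open, as are the cases of edge weights bounded below and of several gradient evaluations per step.

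## Appendix A: Proof of Lemma 1

Both designs have $\varepsilon\le\pi/4-\theta$, so $\cos2\theta\ge\sin\varepsilon>4\alpha_k$. Every eigenvalue $\mu$ of $L_\perp$ therefore satisfies
$$|1-\alpha_k\mu^2|^2\le1-\alpha_k|\mu|^2(2\cos2\theta-4\alpha_k)<1.$$

Since $F(1)=0$ and $L$ is real, it suffices to consider $q=e^{\mathrm i\psi}$ with $0<\psi\le\pi$. Then
$$s=q-1=2\mathrm i\sin(\psi/2)e^{\mathrm i\psi/2},\qquad F=\sum_k\beta_k(I+\alpha_kL_\perp^2/s)^{-1}.$$
If $\psi\ge2\varepsilon$, then $|\alpha_kL_\perp^2/s|\le1/(2\kappa)$. Hence $|F|\le(1-\frac1{2\kappa})^{-1}\le1+1/\kappa$. From now on let $\psi<2\varepsilon$.

**Design I.** Put $M=(\alpha_0/s)^{1/2}L_\perp$ and $g_u(\zeta)=(1+e^u\zeta^2)^{-1}$, so that $F=\sum_k\beta_kg_{k\Delta}(M)$. We have $W(M)\subset\Sigma_{(\pi-\varepsilon)/2}\setminus\{0\}$. On this set,
$$|1+e^u\zeta^2|\ge\eta(1+e^u|\zeta|^2).\tag{12}$$
By (1), $|g_u(M)|\le3/\eta$.

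Write $[u]=\Delta\lfloor u/\Delta\rfloor$ and $F_\infty=\int\rho(u)g_{[u]}(M)\,du$. The choice of $m$ gives
$$|F-F_\infty|\le\frac6\eta\int_{|u|>m\Delta}\rho(u)\,du\le\frac{12}\eta e^{-m\Delta/4}\le\frac1\kappa.$$
It remains to prove $|F_\infty|\le1$.

By (3), $F_\infty=(I+M^{1/2})^{-1}+\mathcal E(M)$, where $\mathcal E=\int\rho(u)(g_{[u]}-g_u)\,du$. With $y=e^u|\zeta|^2$, inequality (12) gives
$$|g_{[u]}(\zeta)-g_u(\zeta)|\le\frac{e^\Delta-1}{\eta^2}\,\frac y{(1+y)^2}=\frac y{2(1+y)^2}.$$
Thus $|\mathcal E(\zeta)|\le1/8$. The bound on $\rho$ also gives
$$|\mathcal E(\zeta)|\le\frac{|\zeta|^{1/2}}{2\pi\sqrt2}\int_0^\infty\frac{y^{-1/4}}{(1+y)^2}\,dy=\frac{|\zeta|^{1/2}}8.$$
By (1), the matrix $J=(I+M^{-1/2})\mathcal E(M)$ satisfies $|J|\le(1+\sqrt2)/4<1/\sqrt2$. It commutes with the powers of $M$. Using (2), we obtain for every $x$
$$\begin{aligned}|F_\infty(I+M^{1/2})x|^2&=|x+JM^{1/2}x|^2\\&\le|x|^2+\sqrt2\,|(M^{1/4})^*x|\,|M^{1/4}x|+|M^{1/2}x|^2\\&\le|(I+M^{1/2})x|^2.\end{aligned}$$
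Since $I+M^{1/2}$ is invertible, $|F_\infty|\le1$.

**Design II.** Now put
$$M=(\alpha_0/|s|)^{1/2}e^{-\mathrm i\psi/4}L_\perp,\qquad g(\zeta)=(1-\mathrm i\zeta^2)^{-1},\qquad t_k=b^{-2k}.$$
Then $F=\sum_k\beta_kg(t_kM)$ and $W(M)\subset\Sigma_{3\theta/2}\setminus\{0\}$. Hence $M=V+V^{1/2}XV^{1/2}$, where $V=(M+M^*)/2$ is positive definite and $|X|\le\tan(3\theta/2)\le2\theta$.

We have $g(\zeta)=\frac12\sum_{\lambda^2=\mathrm i}(1+\lambda\zeta)^{-1}$, and $|1+\lambda y|\ge(1+y)/3$ for $y\ge0$. For $t>0$, put
$$V_t=tV,\qquad R_\lambda=(I+\lambda V_t)^{-1},\qquad B_t=\big(V_t(I+V_t)^{-1}\big)^{1/2}.$$
The Woodbury identity gives
$$(I+\lambda tM)^{-1}=R_\lambda-R_\lambda V_t^{1/2}\,\lambda X(I+\lambda V_tR_\lambda X)^{-1}\,V_t^{1/2}R_\lambda.$$
Here $|V_tR_\lambda|\le3$. Also, $R_\lambda V_t^{1/2}$ is $B_t$ times a commuting matrix of norm at most $3$. Therefore
$$g(tM)=g(V_t)+B_tJ_tB_t,\qquad |J_t|\le\frac{18\theta}{1-6\theta}\le20\theta.$$
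The matrices $g(V_t)$ and $B_t$ are commuting contractions, so
$$|g(tM)x|^2\le|g(V_t)x|^2+50\theta|B_tx|^2.$$
Convexity of the squared norm now gives $|Fx|^2\le|x|^2+x^*\chi(V)x$, where
$$\chi(y)=50\theta\sum_k\beta_k\frac{t_ky}{1+t_ky}-\sum_k\beta_k\frac{(t_ky)^4}{1+(t_ky)^4}.$$

Fix $y>0$, and let $j$ be the number of indices $k$ with $t_ky<1$. For $k<j$ we have $t_ky\le b^{2(j-1-k)}$. Since $b\le1/3$, the first term of $\chi(y)$ is at most
$$50\theta\beta_0\frac{b^{j-1}+b^j}{1-b}\le100\theta\beta_0b^{j-1}=\frac{\beta_0b^j}2.$$
If $j\le m$, the term $k=j$ of the second sum is at least $\beta_0b^j/2$, so $\chi(y)\le0$. If $j=m+1$, then $\chi(y)\le b^{m+1}\le1/\kappa$. Thus $|F|^2\le1+1/\kappa$. ∎

## Appendix B: Proof of Lemma 4

*Step 1: the eigenvalues near one.* By Lemma 3, $P_h(0)$ is the identity on the range of $\Pi$. Split off the corresponding group of eigenvalues of $P_h(\mu)$ by an analytic similarity near $\mu=0$. This block has the form $I-\mu M(\mu)$. Its input and output matrices vanish at $\mu=0$, again by Lemma 3. Hence
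$$T(s,\mu)=T_0(s,\mu)+\mu^2R_1(\mu)\big(sI+\mu M(\mu)\big)^{-1}Q_1(\mu),$$
where $T_0,R_1,M,Q_1$ are analytic near the origin and $T_0(0,0)=1$. In particular, $T(\mu w,\mu)\to1$ locally uniformly outside a finite set. We put $\tau_1\equiv1$.

Each eigenvalue branch of $-\mu M(\mu)$ is identically zero or has the form
$$s_j(\mu)=w_j\mu^{p_j}(1+o(1)),\qquad w_j\ne0,$$
with rational $p_j\ge1$. Lemma 3 gives $|1+s_j(\mu)|\le1$ for small $\mu$ with $0<|\arg\mu|\le\theta$. Thus $\operatorname{Re}(w_j\mu^{p_j})\le0$ on $\Sigma_\theta$, for every determination of the power.

If $p_j$ were not an integer, these determinations would sum to zero. Each would then be purely imaginary throughout a sector, which is impossible. So $p_j$ is an integer, and $|\arg(-w_j)|\le\pi/2-p_j\theta$. In particular, $p_j\le\bar p$.

*Step 2: existence of the limits.* Let $G(s,\mu)=-R(\mu)((1+s)I-P(\mu))^{-1}Q(\mu)$. It is independent of $h$ and not identically zero, and $T=h/(h+1/G)$.

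The function $1/G(\mu^pw,\mu)$ is real rational in $(w,\mu)$. Extracting the leading power of $\mu$ shows that it converges as $\mu\to0$, locally uniformly outside a finite set. The limit $\phi_p(w)$ is real rational or identically $\infty$. Exclude the finitely many $h$ for which some $\phi_p$ is identically $-h$. Then $T(\mu^pw,\mu)\to\tau_p(w)$ in the same sense.

On any fixed closed annulus centered at $0$, the function
$$T(\mu^pw,\mu)\prod_{j:\,p_j=p}\big(w-s_j(\mu)/\mu^p\big)$$
is holomorphic for small $\mu\neq0$. It converges uniformly on all but finitely many circles centered at $0$. By the maximum principle, it also converges uniformly between them. So the poles of $\tau_p$ in $\mathbb C\setminus\{0\}$ are among the $w_j$ with $p_j=p$, counted with multiplicity. The convergence to $\tau_p$ is locally uniform away from these points and $0$. This proves (a).

*Step 3: matching the scales.* Choose $\Gamma>1$ with $1/\Gamma<|w_j|<\Gamma$ for all $j$. For $1\le p<\bar p$ and small $\mu\ne0$, the function $T(\cdot,\mu)$ is holomorphic on the annulus
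$$\Gamma|\mu|^{p+1}\le|s|\le|\mu|^p/\Gamma.$$
By Steps 1 and 2, it is bounded on both boundary circles uniformly in $\mu$, and hence on the annulus. So $\tau_p$ is bounded near $0$ and $\tau_{p+1}$ is bounded near $\infty$. The means of $T(\cdot,\mu)$ over the two circles are equal. Letting $\mu\to0$ gives $\tau_p(0)=\tau_{p+1}(\infty)$. For $p=1$ this says $\tau_2(\infty)=1$.

Finally, let $\mu\to0$ with $\arg\mu=\theta$. The only possible pole of $T(\cdot,\mu)$ in the disc $|s|\le|\mu|^{\bar p}/\Gamma$ is $s=0$. By Lemma 3, this singularity is removable, with value zero. The same argument shows that $\tau_{\bar p}$ is bounded near $0$ and $\tau_{\bar p}(0)=0$. This proves (b).

Each $\tau_p$ is now finite at $0$ and $\infty$. Its degree is therefore at most the number of $j$ with $p_j=p$, and (c) follows. ∎

## Appendix C: Proof of Remark 3

We use a zero-sum integral state as in [6]. Let $g_i(y)=2f_i(y)/\underline l-y^2/2$, which is $1$-strongly convex with a $(2\kappa-1)$-Lipschitz gradient. Put $\tilde g(Z)=\sum_ig_i(z_i)$, $U=\nabla\tilde g(Z)$ and $\mathcal W=I-L/2$. A superscript $+$ denotes the next value. Consider
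$$\Psi=-U-V,\qquad V^+=V+\tfrac12L\Psi,\qquad Z^+=Z+\frac{\mathcal W\Psi-Z}{2\kappa},\qquad \mathbf 1^{\mathrm T}V(0)=0.$$
With $Z^*=y^*\mathbf 1$, define
$$\mathcal V=\tfrac12|\Psi-Z^*|^2+\big[\tilde g(Z^*)-\tilde g(Z)-U^{\mathrm T}(Z^*-Z)\big]\ge0.$$
Let $d=U^+-U$. By convexity, the bracket increases in one step by at most $d^{\mathrm T}(Z^+-Z^*)$. We also have $\Psi^+=\mathcal W\Psi-d$ and $\mathcal W\Psi-Z^+=(2\kappa-1)(Z^+-Z)$. Since $|d|^2\le(2\kappa-1)d^{\mathrm T}(Z^+-Z)$, it follows that
$$\mathcal V^+-\mathcal V\le-\tfrac12\big(|\Psi|^2-|\mathcal W\Psi|^2\big)-\tfrac12|d|^2.$$

The matrix $\mathcal W$ is doubly stochastic and irreducible with a positive diagonal, so it is a strict contraction on $\mathbf 1^\perp$. Hence $d$, $Z^+-Z$, the disagreement of $\Psi$, and $\Psi-Z$ all tend to zero. The identity $\mathbf 1^{\mathrm T}(\Psi+U)=0$ then gives $\sum_i\nabla f_i(z_i)\to0$. Thus $Z\to Z^*$ with bounded states.

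To remove the initialization, exchange the integrator and the Laplacian as in [11]. That is, store $\Lambda$, with $V=L\Lambda$ and $\Lambda^+=\Lambda+\Psi/2$. Then $Z\to Z^*$ from every initial state, but $\Lambda$ grows linearly unless $y^*=0$. ∎
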